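# Ranked Servers with Distributed Entry in Heavy Traffic: A Log-Normal Law for the Search Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each server in an infinite sequence receives its own Poisson stream of customers, of rate $1-\varepsilon$. A customer searches forward for the first idle server and keeps it for an exponential time with mean $1$. Let $L$ be the number of servers examined by a customer in equilibrium, in the limit far from the beginning of the sequence. We prove that, as $\varepsilon\to0$, $\log(\varepsilon L)$ is asymptotically normal with center $\frac34\log\log(1/\varepsilon)$ and variance $\frac32\log\log(1/\varepsilon)$. We also prove that, for every fixed real $m>0$, the $m$-th moment of $L$ is $\varepsilon^{-m}(\log(1/\varepsilon))^{3m(m+1)/4+o(1)}$.

**Keywords:** Queueing theory, linear probing, up-right matching, limit laws.

**Subject Classification:** 60K25, 60K35, 68P10, 90B22

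## 1. Introduction

Let $S_1,S_2,\ldots$ be an infinite sequence of servers, each with its own Poisson stream of customers of rate $\rho=1-\varepsilon<1$. A customer entering at $S_n$ examines $S_n,S_{n+1},\ldots$ in turn, takes the first server found idle, and keeps it for an exponential time with mean $1$. All streams and service times are independent. The number of servers examined in equilibrium by a customer entering at $S_n$ increases stochastically with $n$, and we let $L$ have the limiting distribution. Our question is how $L$ is distributed when, after this limit has been taken, $\varepsilon\to0$.

If instead all customers enter at $S_1$, at rate $\lambda$, we have the system with ranked servers studied by Newell [N]. For that system Eschenfeldt, Gross and Pippenger [EGP] obtained two terms of every moment of the search length, and deduced that it is asymptotically uniform on $[0,\lambda]$. Their work rests on the Erlang loss formula. Spreading out the entry points is the natural way to shorten the search, but the Erlang formula then no longer applies. We shall nevertheless find the limit law and the growth of all positive moments.

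**Theorem.** *Let $K=\log(1/\varepsilon)$, and let $\mathcal N$ be a standard normal random variable. As $\varepsilon\to0$,*
$$\frac{\log(\varepsilon L)-\frac34\log K}{\sqrt{\frac32\log K}}\ \longrightarrow\ \mathcal N\quad\text{in distribution},\tag{1.1}$$
*and for every fixed real $m>0$,*
$$\mathrm{Ex}[L^m]=\varepsilon^{-m}\,K^{3m(m+1)/4+o(1)}.\tag{1.2}$$

Thus the median, mean and standard deviation of $\varepsilon L$ are respectively
$$K^{3/4+o(1)},\qquad K^{3/2+o(1)},\qquad K^{9/4+o(1)}.$$
In contrast with [EGP], no single scale describes $L$, and almost every search is much shorter than the average one.

Our system is also the equilibrium of hashing with linear probing (Peterson [P]) in an infinite table, when keys are deleted at random and are never moved. In that setting $L$ is the cost of retrieving a stored key. Without deletions, the mean cost of an insertion is $(1+\varepsilon^{-2})/2$ (Knuth [K]), and the distributions of displacements are known (Janson [J]). Sanders [Sa] simulated tables with deletions in which keys never move, and called for an analysis.

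Bender, Kuszmaul and Kuszmaul [BKK] showed that deletions break up clusters, and related this effect to the surplus of insertions over deletions under a monotone path. Braverman and Kuszmaul [BK] then found the amortized expected cost $\Theta(\varepsilon^{-1}K^{3/2})$ for tables that are rebuilt at suitable intervals. The case $m=1$ of (1.2) has the same exponent. We know of no earlier limit law, or determination of the other moments, in the presence of such deletions.

The exponent $3/4$ comes from the up-right matching theorem of Shor [Sh], Leighton and Shor [LS] and Rhee and Talagrand [RT], which we state as (3.1). Leading constants for related variational problems have been shown to exist [OPW, COP], but we shall not need them.

The idea of the proof is as follows. In a region of space and time with area $e^{2l}$ and suitable shape, the density $U$ of idle servers and the rate $W$ at which customers pass satisfy
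$$U\approx\tfrac12\sigma_le^{-\theta},\qquad W\approx\tfrac12\sigma_le^{\theta}.$$
Here $\sigma_l$ is deterministic and of order $l^{3/4}$, while $\theta$ is random. On passing to smaller regions, the averages of $U$ and $W$ are preserved, but $\sigma_l$ decreases. This forces $\theta$ to fluctuate, with mean increment zero and variance twice the decrease in $\log\sigma_l$. At the largest scale $U\approx\varepsilon$, so $\theta$ starts near
$$\mu=K+\tfrac34\log K,$$
and at the smallest scale $\theta\approx\log L$.

Several ingredients have precedents. The relation between $U$ and $W$ is that of Hammersley's process (Aldous and Diaconis [AD]). The deduction of straightness from concentration follows Newman [Nw]. A slope that performs a random walk across scales is built into the lower-bound construction in [BK]. Morfe, Otto and Wagner [MOW] found a geometric Brownian motion across scales in a different critical problem, that of diffusion in a random drift.

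Section 2 defines $\theta$, and Sections 3 to 5 give preliminary estimates. Section 6 locates $\theta$ at the largest scale, Section 7 follows it through one step, and Section 8 proves the theorem. Throughout, $\varepsilon$ is sufficiently small and $\|Y\|_r=\mathrm{Ex}[|Y|^r]^{1/r}$, where $r\ge1$ is arbitrary but fixed. The positive constants $c$ and $C$, and those implicit in $O$, depend only on quantities that are called fixed.

## 2. The Paths

This section represents the history of the system in the $(x,t)$-plane, and attaches to each point $q$ a path $\Gamma_q$ and directions $\theta_l(q)$. The properties needed later are (2.2)–(2.6).

Place servers at the points of $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. Independently, let $\nu_0$ be the difference of two independent planar Poisson processes of unit intensity. Delete each positive point with probability $\varepsilon$. Each surviving point $(x,t)$ is a customer who enters at $x$ at time $t$ and searches to the right. Move each negative point to the nearest server on its right, and call it a *tick*. A tick ends the service in progress, and is *wasted* if there is none. Let $\nu$ count arrivals minus ticks, and let $\omega$ count wasted ticks.

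First admit only customers entering at $x\ge-n$. The equilibrium history is then determined from left to right, since a server is busy exactly when it has been examined since its last tick. The set of examinations increases with $n$. We show in Section 4 that their rate at each server stays bounded. Hence the history in any bounded region is eventually constant, and the limiting system is invariant in law under all translations of the plane. In it, $L$ is the distance from the origin to the first idle server on the right at time $0$, rounded up.

Let $V(x,x';t)$ be the number of servers in $[x,x')$ that are idle just after time $t$. A customer *passes* $x$ if it enters to the left of $x$ and finds no idle server before $x$. Let $J(x;t,t')$ be the number of customers passing $x$ during $(t,t']$. Counting the services begun and ended in $R=[x,x')\times(t,t']$ gives
$$V(x,x';t)+J(x';t,t')=J(x;t,t')+V(x,x';t')+\nu(R)+\omega(R).$$

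Order the plane coordinatewise. For $p\le q$, a *staircase* $\gamma$ from $p$ to $q$ consists of finitely many rightward and upward segments. Let $F(\gamma)\ge0$ be the sum of $V$ over its horizontal segments and $J$ over its vertical ones. Write $F(p,q)$ for this sum when the staircase goes first right and then up. If $S_\gamma$ is the region between that staircase and $\gamma$, summation over rectangles gives
$$F(p,q)=F(\gamma)+\nu(S_\gamma)+\omega(S_\gamma).\tag{2.1}$$
With $G(p,q)=\max_\gamma\nu(S_\gamma)$, we obtain
$$F(p,q)\ge G(p,q).\tag{2.2}$$
For $p\le p'\le p''$ we also obtain
$$F(p,p'')-F(p,p')-F(p',p'')=\nu(R)+\omega(R),\tag{2.3}$$
where $R$ is a rectangle lying between $p$ and $p''$.

The path $\Gamma_q$ runs backward from $q=(x,t)$. It goes down to the last time, not after $t$, at which a customer passed $x$. It then goes left to the entry point of that customer, and repeats. Every segment contributes zero to $F$. So if $p\in\Gamma_q$ and $\gamma$ is the part of $\Gamma_q$ between $p$ and $q$, then
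$$F(p,q)\le G(p,q)+\omega(S_\gamma).\tag{2.4}$$
Moreover $\Gamma_p\subset\Gamma_q$ in this case, so paths that meet coincide thereafter.

Let $d(p,q)$ be the square root of the area of the rectangle with corners $p\le q$. In the limiting system, $d(p,q)$ increases to infinity as $p$ recedes along $\Gamma_q$. For real $l$, we define $\theta_l(q)$ by writing the point of $\Gamma_q$ at which $d(p,q)=e^l$ as
$$p=q-\bigl(e^{l+\theta_l(q)},\,e^{l-\theta_l(q)}\bigr).$$
We abbreviate $\theta_l(0)$ to $\theta_l$. Both exponents are non-decreasing in $l$, so
$$|\theta_l(q)-\theta_{l'}(q)|\le|l-l'|.\tag{2.5}$$

Directions near $i$ will be studied in the norm $|(x,t)|_i=\max(e^{-i}|x|,e^i|t|)$. Let $\chi(\theta)$ be the point of $[i-3,i+3]$ nearest to $\theta$. If $Q=\{q:|q|_i\le\delta e^l\}$ and $\delta$ is small, then
$$\mathrm{Ex}\Bigl[\sup_{q\in Q}\chi(\theta_l(q))-\inf_{q\in Q}\chi(\theta_l(q))\Bigr]\le C\delta\,\Pr\bigl[|\theta_l-i|\le4\bigr].\tag{2.6}$$

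To see this, take $q,q'\in Q$ with $q'$ weakly below and to the right of $q$. Let $p,p'$ be the points that define $\theta=\theta_l(q)$ and $\theta'=\theta_l(q')$. If $p'$ were strictly above and to the left of $p$, the two paths would meet before reaching these points. Then $p$ and $p'$ would lie on one monotone path, which is impossible. Therefore
$$e^{\theta'}\le e^\theta+2\delta e^i\qquad\text{or}\qquad e^{-\theta'}\ge e^{-\theta}-2\delta e^{-i}.$$
In either case $\chi(\theta')\le\chi(\theta+C\delta)$ and $\chi(\theta)\ge\chi(\theta'-C\delta)$. Bound the supremum in (2.6) by means of the upper left corner of $Q$, and the infimum by means of the lower right corner. By translation invariance, the expectation is at most $\mathrm{Ex}[\chi(\theta_l+C\delta)-\chi(\theta_l-C\delta)]$, which gives (2.6).

## 3. The Surplus

Define $G_0$ like $G$, with $\nu_0$ in place of $\nu$. Since the maps $(x,t)\mapsto(sx,t/s)$ preserve area, $\mathrm{Ex}[G_0(p,q)]=g(d(p,q))$ for some function $g\ge0$. The up-right matching theorem ([Sh, LS, RT]; for this Poisson form see [BK, Section 3]) says that
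$$\sigma_l:=g(e^l)/e^l=\Theta(l^{3/4})\qquad(l\to\infty).\tag{3.1}$$
We shall draw three consequences from it.

First, for $s\ge1$,
$$\sigma_l-\sigma_{l-1}=O(\log l),\qquad\sigma_l\ge(1-e^{-s})\,\sigma_{l-s}.\tag{3.2}$$

Second, let $a=e^l$ be large and $\log^2l\le w\le l$. Take a rectangle with area $O(a^2)$ and width at least $a$. With probability $1-O(e^{-cw^2})$, all points $p\le q$, rectangles $R$ and staircases $\gamma$ within it satisfy
$$|G_0(p,q)-\sigma_ld(p,q)|,\quad|\nu_0(R)|,\quad|\nu_1(S_\gamma)-\nu_0(S_\gamma)|\ \le\ wa/4.\tag{3.3}$$
Here $\nu_1$ is obtained from $\nu_0$ by moving the negative points but deleting nothing.

Third, let $N(X)$ be the maximum of $G(p,0)$ over $p\in[-X,0]\times[-\frac18,0]$. Then for $X\ge2$,
$$\|N(X)\|_r=O\bigl(\sqrt X\log^{3/4}X\bigr).\tag{3.4}$$

We use a standard concentration inequality [W]. Suppose that a function of a Poisson process with total intensity $O(a^2)$ changes by at most $1$ when a point is added. Then it deviates from its mean by more than $wa$ with probability $O(e^{-cw\min(w,a)})$. This applies to each $G_0(p,q)$. It also applies to $M=\max_R|\nu_0(R)|$, whose mean is $O(a)$ by Doob's inequality in each coordinate. The second bound in (3.3) follows.

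For the third bound, divide each side of the rectangle into $\lceil a\rceil$ equal parts. A staircase lies in one of $2^{O(a)}$ monotone chains of cells, and the points within horizontal distance $1$ of a chain form a set of area $O(a)$. Only points near $\gamma$ or near the right side of $S_\gamma$ can move across the boundary of $S_\gamma$. The Poisson tail bound thus gives a failure probability $O(e^{-cwa})$ for all $w\ge C$.

A staircase in one rectangle extends to a staircase in any larger rectangle, with two rectangles added to the region beneath it. So enlarging a rectangle decreases $G_0$ by at most $2M$. Deleting positive points cannot increase a surplus. Together with (3.1) and the preceding tail bounds for $a=\sqrt X$, these remarks prove (3.4).

Joining two staircases end to end shows that $g(u+u')\ge g(u)+g(u')$. Hence $g$ is non-decreasing, and the second part of (3.2) holds. Cutting a rectangle by a vertical line shows that $g(\sqrt{u+u'})\le g(\sqrt u)+g(\sqrt{u'})$.

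Now lay down a grid with $\lceil l^2\rceil$ divisions on each side, and apply concentration to the $O(l^8)$ grid rectangles. Any rectangle lies between an inner (possibly empty) and an outer grid rectangle whose areas differ by $O(a^2/l^2)$. The corresponding values of $g$ differ by at most $g(O(a/l))=o(a)$. So for $\log l\le w\le l$, with probability $1-O(e^{-cw^2})$, we have
$$M\le wa/8\qquad\text{and}\qquad|G_0(p,q)-g(d(p,q))|\le wa/8\quad\text{for all }p\le q.\tag{3.5}$$

An optimal staircase in $[0,u+u']^2$ meets the line $x+t=2u$. This cuts it into pieces whose values of $d$ are at most $u$ and $u'$. Since (3.5) has positive probability when $w=\log l$, it follows that
$$0\le g(u+u')-g(u)-g(u')\le D:=a\log l\qquad(u+u'\le Ca).$$
Let $f$ be $g$ minus the linear function that agrees with it at $0$ and $Ca$. For $u\le Ca/2$ we have $|f(u)|\le(|f(2u)|+D)/2$. For $Ca/2<u\le Ca$ we have $|f(u)|\le|f(Ca-u)|+D$. Thus $\sup|f|\le3D$, and so $g(u)=\sigma_lu+O(a\log l)$ for $u\le Ca$. This proves the first part of (3.2), and with (3.5) it proves the first bound in (3.3).

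## 4. The Crude Bounds

Let $X_*$ be the distance that $\Gamma_0$ has moved to the left when it reaches time $-\frac18$. Besides justifying the limit taken in Section 2, this section proves
$$\|X_*\|_r=O(e^{2\mu}),\tag{4.1}$$
$$\mathrm{Ex}[V(0,X;0)]=\varepsilon X,\qquad\|V(0,X;0)\|_r=O\bigl(\varepsilon X+K^{3/4}\sqrt X\bigr)\quad(X\ge2),\tag{4.2}$$
$$\Pr[L>X]=O(X^{-r})\quad(X\ge\varepsilon^{-3}).\tag{4.3}$$

We admit only customers entering in $[-n,0)$, and obtain bounds independent of $n$. Customers entering farther right would not affect the servers to the left of $0$. Put $\Phi=J(0;-\frac18,0)$, which for finite $n$ has finite moments.

Let $Z_X$ count the customers present at a given time who passed $-X$. Divide the past into periods of length $\frac18$, numbered $j=0,1,\ldots$. The number $\Phi_j$ of customers who passed $-X$ in period $j$ is stochastically at most $\Phi$. Each is still present with conditional probability at most $e^{-j/8}$, so the number still present has $r$-th moment at most $e^{-j/8}\mathrm{Ex}[\Phi_j^r]$. Hence $\|Z_X\|_r=O(\|\Phi\|_r)$.

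The number $Y_X$ of customers present who entered in $[-X,0)$ is Poisson, with mean at most $\rho X$. At any given time $t$,
$$V(-X,0;t)\ge\varepsilon X-1-(Y_X-\rho X)^+-Z_X.\tag{4.4}$$

Next let $S$ be the region under $\Gamma_0$ between $(-X_*,-\frac18)$ and the origin. If $(x,t)$ is on this part of the path, then $V(x,0;t)\le N(X_*)+\omega(S)$ by (2.4). So every wasted tick in $S$ falls on one of the first $N(X_*)+\omega(S)$ idle servers to the left of $0$.

Let $\Pi(j)$ count the ticks during $(-\frac18,0]$ that fall on one of the first $j$ servers currently idle to the left of $0$. Such ticks occur at the constant rate $j$, so $\Pi(j)$ is Poisson with mean $j/8$. Therefore $\zeta=\sup_{j\ge0}(\Pi(j)-j/2)$ has bounded moments of every order. We have $\omega(S)\le\frac12(N(X_*)+\omega(S))+\zeta$, and (2.4) now gives
$$V(-X_*,0;-\tfrac18)+\Phi\le2N(X_*)+2\zeta.\tag{4.5}$$

Put $X_0=e^{2\mu}=K^{3/2}/\varepsilon^2$ and $u=\max(1,\|\Phi\|_r/(\varepsilon X_0))$. For $X=2^juX_0$ with $j\ge0$, (3.4) shows that every fixed norm of $N(2X)$ is $O(\varepsilon X_0(2^ju)^{2/3})$. If $X<X_*\le2X$, then (4.4) and (4.5) imply
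$$\varepsilon X\le Z_X+\bigl(2N(2X)+2\zeta+1+(Y_X-\rho X)^+\bigr).$$
Markov's inequality, of order $r$ for the first term and $3r$ for the second, yields
$$\Pr[2^juX_0<X_*\le2^{j+1}uX_0]=O(2^{-jr}).\tag{4.6}$$
Hölder's inequality with exponents $10$ and $10/9$ then gives
$$\mathrm{Ex}[N(X_*)^r]=O\Bigl((\varepsilon X_0u^{2/3})^r\sum_{j\ge0}2^{(2/3-9/10)jr}\Bigr).$$
By (4.5), $u=O(u^{2/3})$. Thus $u=O(1)$ and $\|\Phi\|_r=O(\varepsilon X_0)$, which justifies the limit $n\to\infty$.

Since $r$ is arbitrary, (4.6) gives (4.1). By (4.4),
$$\Pr[V(-X,0;0)=0]=O\Bigl(\bigl((\sqrt X+\varepsilon X_0)/(\varepsilon X)\bigr)^r\Bigr).$$
This is $O(X^{-r/6})$ for $X\ge\varepsilon^{-3}$, which gives (4.3).

In the limiting system, taking expectations in (2.1) for a rectangle shows that wasted ticks have intensity $\varepsilon$. This is the first part of (4.2). For the second, $V(-X,0;0)$ can only increase if we take $n=X$. It is then at most $X+1-Y_X+Z_0$, where $Y_X$ has mean exactly $\rho X$. In that system $X_*\le X$, so (4.5) and (3.4) give
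$$\|Z_0\|_r=O\bigl(\sqrt X\log^{3/4}X\bigr)=O\bigl(\varepsilon X+K^{3/4}\sqrt X\bigr).$$
This completes the proof of (4.2).

## 5. The Good Points

From now on we work in the limiting system. Write $a=e^l$. Call $q$ *$(l,i,w)$-good* if all $p\le p'\le p''$ within $|\cdot|_i$-distance $e^{10}a$ of $q$ satisfy
$$\begin{aligned}
&|F(p,p'')-F(p,p')-F(p',p'')|\le wa,\\
&F(p,p')\ge\sigma_ld(p,p')-wa,\\
&F(p,p')\le\sigma_ld(p,p')+wa\quad\text{if }p\in\Gamma_{p'}.
\end{aligned}\tag{5.1}$$
We need three facts about good points.

First, suppose that $l$ is large, $\log^2l\le w\le l$ and $h=\min(i,\mu)-l\ge0$. Then
$$\Pr[\text{some }q\text{ with }|q|_i\le a\text{ is not good}]=O\Bigl(e^{-cw^2}+\bigl(K^{3/4}e^{-h/2}/w\bigr)^r\Bigr).\tag{5.2}$$

Second, if $q$ is good and $|\theta_{l'}(q)-i|\le8$ for some $l'\in[l-1,l]$, then
$$\theta_{l_1}(q)-\theta_{l_2}(q)=O\bigl(\sqrt{w/\sigma_l}\bigr)\qquad\text{for all }l_1,l_2\in[l-1,l].\tag{5.3}$$

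Third, if the origin is good, $w\le\sigma_l/100$ and $\theta_l\le i$, then
$$V(0,ae^i;0)\ge\sigma_la/3.\tag{5.4}$$

To prove (5.2), work in the box $|q|_i\le e^{11}a$. By (2.2)–(2.4) and (3.3), it suffices that the box contain at most $wa/4$ deleted points and at most $wa/4$ wasted ticks. Count these in order of time. The first count has compensator $O(\varepsilon a^2)$. The compensator of the second is the time integral of $V$, whose $r$-th norm is
$$O\bigl(\varepsilon a^2+K^{3/4}a\,e^{(l-i)/2}\bigr)=O\bigl(K^{3/4}a\,e^{-h/2}\bigr)$$
by (4.2). The exponential martingale shows that a count exceeds $y$ while its compensator is at most $y/10$ with probability at most $e^{-y/2}$. Markov's inequality for the compensators now gives (5.2).

To prove (5.3), let $l_1<l_2$, let $a_j=e^{l_j}$, and let $p_j\in\Gamma_q$ satisfy $d(p_j,q)=a_j$. By (2.5), both points are within the range of (5.1). Applying (5.1) to $p_2\le p_1\le q$ gives $d(p_2,p_1)\ge a_2-a_1-4wa/\sigma_l$. On the other hand,
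$$d(p_2,p_1)^2=(a_2-a_1)^2-2a_1a_2\bigl(\cosh(\theta_{l_2}(q)-\theta_{l_1}(q))-1\bigr),$$
and (5.3) follows.

To prove (5.4), put $X=ae^i$ and $T=ae^{-i}$. Since $\theta_l\le i$, the path $\Gamma_0$ contains a point $p=(-x,-T)$ with $x\le X$. Applying (5.1) to $p\le0\le(X,0)$ gives
$$V(0,X;0)\ge\sigma_l\sqrt T\bigl(\sqrt{x+X}-\sqrt x\bigr)-3wa\ge(\sqrt2-1)\sigma_la-3wa\ge\sigma_la/3.$$

## 6. The Start

We introduce a parameter $b$, which measures the size of the deviations under study, and put
$$\sqrt{\log K}\le b\le K/4,\qquad B=\log^2K,\qquad k_0=\lfloor K-b-2B\rfloor.$$
Our object here is to show that, for fixed $0<\delta<\frac14$ and uniformly in $b$,
$$\Pr[\theta_{k_0}>\mu+3\delta b]=O(e^{-rb}),\qquad\Pr[\theta_{k_0}<\mu-\delta b]=o(1).\tag{6.1}$$

By (4.1), $X_*\le e^{2\mu+\delta b}$ except with probability $O(e^{-rb})$. For every $l$, either $e^{l-\theta_l}\ge\frac18$ or $e^{l+\theta_l}\le X_*$. With $l_1=\lfloor\mu-\delta b\rfloor$, we may therefore assume that $\theta_{l_1}\le\mu+2\delta b+1$.

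For integers $k_0<l\le l_1$ and $\mu\le i\le\mu+b$, apply (5.2) with
$$h=\mu-l\ge\delta b,\qquad w_l=\max\bigl(\sqrt b\log^2K,\ K^{3/4}e^{-h/4}\bigr).$$
Since the order of the moment in (5.2) is arbitrary, the origin is $(l,i,w_l)$-good for all these pairs except with probability $O(e^{-rb})$. We also have
$$\sum_{k_0<l\le l_1}\sqrt{w_l/\sigma_l}=O\bigl(1+(b+B)K^{-1/8}\log K\bigr)=o(b).$$
By (5.3), $\theta_l$ then cannot cross the interval $[\mu+2\delta b+1,\mu+3\delta b]$ as $l$ decreases from $l_1$ to $k_0$. This proves the first part of (6.1).

For the second part, take $l=k_0$, $i=\lceil\mu-\delta b\rceil$ and $w=\sqrt b\log^2K$. Here $h\ge2B$, so the origin is good with probability $1-o(1)$. By (5.4), (4.2) and Markov's inequality,
$$\Pr[\theta_{k_0}\le i]\le3\varepsilon e^i/\sigma_{k_0}+o(1)=O(e^{-\delta b})+o(1).$$

## 7. The Step

In this section we show that a change of scale acts on the direction like a small Gaussian increment. Let $k$ be an integer with $b^{0.9}\le k\le k_0$, and put
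$$w=\sqrt b\log^2k,\qquad\eta=\eta_k=w/\sigma_k,\qquad s=\lceil\eta^{-0.4}\rceil,\qquad k'=k-s.$$
By (3.1), $ck^{-3/4}\le\eta\le k^{-1/6}$, so $k^{1/15}\le s=O(k^{0.3})$. Put also
$$v=\max\bigl(0,\log(\sigma_k/\sigma_{k'})\bigr),\qquad\Delta=\eta^{0.98}+\eta^{0.1}v.$$
By (3.2), $v=O(\eta^{0.6})$ and $\sigma_{k'}/\sigma_k=e^{-v}+O(e^{-s})$.

For $q=(x,t)$, $\theta=\theta_l(q)$ and $\tau=e^ll^{-40}$, define the local density of idle servers and the local rate of passage by
$$U_l(q)=\frac{V(x-\tau e^\theta,x;t)}{\tau e^\theta},\qquad W_l(q)=\frac{J(x;t,t+\tau e^{-\theta})}{\tau e^{-\theta}}.$$
The *corrected direction* $\hat\theta_k$ is $\log(\sigma_k/(2U_k(0)))$ if this is within $\eta_k^{0.49}$ of $\theta_k$, and is $\theta_k$ otherwise. The correction will prevent first-order errors from accumulating over the steps.

Call an integer $i$ *admissible* if $\mu-B\le i\le\mu+2b+B$. Put
$$P_i=\Pr[|\theta_k-i|\le5],\qquad T_i(\theta)=\max(0,1-|\theta-i|).$$
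A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(e^{-rb}k^{-r})$ for every fixed $r$. Let $H_v\varphi(\theta)=\mathrm{Ex}[\varphi(\theta+\sqrt{2v}\,\mathcal N)]$.

Suppose that $0<\varphi\le1$, and that $\varphi'$, $\varphi''$ and $\varphi'''$ are all $O(\kappa\varphi)$, where $0<\kappa=O(1)$. We shall prove that, for admissible $i$,
$$\mathrm{Ex}\Bigl[T_i(\theta_k)\bigl(\varphi(\hat\theta_{k'})-H_v\varphi(\hat\theta_k)\bigr)\Bigr]=O\bigl(\kappa\Delta\,\varphi(i)P_i\bigr)+\mathrm{neg},\tag{7.1}$$
$$\Pr\bigl[|\theta_k-i|\le1,\ L\le e^ik^{-2}\bigr]=O(P_i/k)+\mathrm{neg}.\tag{7.2}$$

*The regular event.* Put $Q_l=\{q:|q|_i\le e^lk^{-20}\}$. We use three events, in which $l$ and $l'$ are integers.

- $\mathcal G$: every point of $Q_{l+1}$ is $(l',i,w)$-good whenever $k'\le l\le k$ and $l-50\log k\le l'\le l$.
- $\mathcal R$: the event $\mathcal G$ occurs, and $\theta_l(q)$ varies by at most $k^{-10}$ over $Q_{l+1}$ for each $k'\le l\le k$.
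- $\mathcal E$: there is a point $q\in Q_{k+1}$ with $|\theta_k(q)-i|\le1$.

The event $\mathcal G$ is secured by $k^{O(1)}$ applications of (5.2), each with $h\ge b+B$. It therefore fails with negligible probability. On $\mathcal G$, if $|\theta_l-i|\le4$ for one $l\in[k',k]$, then by (5.3) $\theta_l$ varies by only $O(s\sqrt\eta)=O(\eta^{0.1})$ over that whole range. In particular, $\Pr[|\theta_l-i|\le4]\le P_i+\mathrm{neg}$.

By (2.6) and Markov's inequality, the probability that some $\chi(\theta_l(q))$ varies by more than $k^{-10}$ over $Q_{l+1}$ is $O(k^{-9}P_i)+\mathrm{neg}$. Suppose that this does not happen, and that $\mathcal E$ and $\mathcal G$ occur. Then $\theta_k$ is within $1+o(1)$ of $i$, and hence so is each $\theta_l$. Thus $\chi(\theta_l(q))=\theta_l(q)$ throughout $Q_{l+1}$. We conclude that
$$\Pr[\mathcal E\setminus\mathcal R]=O(k^{-9}P_i)+\mathrm{neg},\qquad\Pr[\mathcal E\cap\mathcal R]\le P_i.\tag{7.3}$$

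*The local densities.* On $\mathcal E\cap\mathcal R$, for $k'\le l\le k$ and $q\in Q_l$, we claim that
$$U_l(q)=\tfrac12\sigma_le^{-\theta_l(q)}\bigl(1+O(\sqrt\eta\log k)\bigr),\qquad U_l(q)W_l(q)=\tfrac14\sigma_l^2\bigl(1+O(\eta\log^2k)\bigr).\tag{7.4}$$

Take $q$ as origin. Measure distance in units of $\tau e^{\theta_l(q)}$, time in units of $\tau e^{-\theta_l(q)}$, and $F$ in units of $\sigma_l\tau$. Let $z$ and $z'$ be two of the points $q_-=(-1,0)$, $q$ and $q_+=(0,1)$, all of which lie in $Q_{l+1}$. Write $z-z'=(z_1,z_2)$, and interpret $F(z',z)$ as $-F(z,z')$ if $z\le z'$.

Let $3\le y\le\eta^{-1/2}$. By the definition of $\mathcal R$ and $O(\log k)$ applications of (5.3), the path $\Gamma_z$ contains a point
$$p=z-y(e^\alpha,e^{-\alpha}),\qquad\alpha=O(\sqrt\eta\log k),$$
and $p\le q_-$. Apply (5.1) at the scale $l'=\lceil\log(y\tau)\rceil$, noting that $\sigma_{l'}-\sigma_l=O(\log^2k)=O(w)$ by (3.2). This gives
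$$F(z',z)=F(p,z)-F(p,z')+O(\eta y)\le y-\sqrt{(ye^\alpha-z_1)(ye^{-\alpha}-z_2)}+O(\eta y).$$

With $y=\eta^{-1/2}$, the right side is $\frac12(z_1+z_2)+O(\sqrt\eta\log k)$. Since $z$ and $z'$ may be exchanged, both $F(q_-,q)$ and $F(q,q_+)$ equal $\frac12+O(\sqrt\eta\log k)$.

With $y=3$ and $z_1=z_2=\pm1$, the right side is $\pm1+O(\alpha^2+\eta)$. Hence
$$F(q_-,q)+F(q,q_+)=F(q_-,q_+)=1+O(\eta\log^2k).$$
The product of the two terms is therefore $\frac14+O(\eta\log^2k)$. Restoring the units gives (7.4).

*The two conservation laws.* Put
$$\bar U_l=\min(2e^iU_l/\sigma_k,\,10),\qquad\bar W_l=\min(2e^{-i}W_l/\sigma_k,\,10).$$
Let $\psi$ vanish outside $[i-1,i+1]$, with supremum norm and Lipschitz constant $O(1)$. For $k'<l\le k$ we claim that
$$\mathrm{Ex}\bigl[\psi(\theta_k)\bigl(\bar U_l(0)-\bar U_{l-1}(0)\bigr)\bigr]=O(k^{-9}P_i)+\mathrm{neg},\tag{7.5}$$
and that the same holds for $\bar W$.

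By translation invariance, we may replace the origin by a uniformly chosen point of the segment $I$ in which the $x$-axis meets $Q_{l-2}$. Outside $\mathcal E$ the integrand vanishes, and (7.3) disposes of $\mathcal E\setminus\mathcal R$. On $\mathcal E\cap\mathcal R$, the truncation at $10$ has no effect by (7.4), and $\psi(\theta_k(q))$ is constant on $I$ up to $O(k^{-10})$.

For $j=l$ or $j=l-1$, the length of the interval defining $U_j(q)$ is constant on $I$ up to a factor $1+O(k^{-10})$. So each idle server of $I$ contributes $1+O(k^{-10})$ to $\int_IU_j$, apart from servers within one such length of an end of $I$. By (7.4), there are $O(\sigma_ke^lk^{-40})$ idle servers that near an end, inside or outside $I$, and each contributes $O(1)$.

Now $U_j=O(\sigma_ke^{-i})$ and $|I|=2e^{i+l-2}k^{-20}$. Writing $V(I)$ for the number of idle servers in $I$, we obtain
$$\frac{V(I)}{|I|}=O(\sigma_ke^{-i}),\qquad\frac1{|I|}\int_IU_j=\frac{V(I)}{|I|}+O(k^{-10}\sigma_ke^{-i}).\tag{7.6}$$
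The main term is the same for both values of $j$, which proves (7.5). For $\bar W$, use the $t$-axis in place of the $x$-axis, and passing customers in place of idle servers.

The same averaging, with $l=k$, proves (7.2). Indeed, by (7.6), the fraction of points of $I$ having an idle server within distance $e^ik^{-2}$ on their right is $O(\sigma_kk^{-2})=O(1/k)$ on $\mathcal E\cap\mathcal R$.

*The increment.* Put $\alpha=\hat\theta_k-\theta_k$ and $\alpha'=\hat\theta_{k'}-\theta_k$. On $\mathcal E\cap\mathcal R$ we have $|\alpha|\le\eta^{0.49}$ and $\alpha'=O(\eta^{0.1})$. By (7.4), both corrected directions are then given by their logarithmic formulas. Up to errors $O(\eta^{0.98})$, we therefore have at the origin
$$\bar U_k=e^{i-\theta_k-\alpha},\quad\bar W_k=e^{\theta_k-i+\alpha},\quad\bar U_{k'}=e^{i-\theta_k-v-\alpha'},\quad\bar W_{k'}=e^{\theta_k-i-v+\alpha'}.$$
Sum (7.5) and its analogue over $l$, absorbing the factors $e^{\pm(\theta_k-i)}$ into $\psi$. Using (7.3), we get for both signs
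$$\mathrm{Ex}\bigl[\psi(\theta_k)(e^{-v\pm\alpha'}-e^{\pm\alpha});\mathcal R\bigr]=O(\eta^{0.98}P_i)+\mathrm{neg}.$$
Subtracting and adding these two relations gives
$$\begin{aligned}
\mathrm{Ex}[\psi(\theta_k)(\sinh\alpha'-\sinh\alpha);\mathcal R]&=O(\Delta P_i)+\mathrm{neg},\\
\mathrm{Ex}[\psi(\theta_k)(\cosh\alpha'-1-v);\mathcal R]&=O(\Delta P_i)+\mathrm{neg}.
\end{aligned}\tag{7.7}$$

On $\mathcal R\cap\{|\theta_k-i|\le1\}$, Taylor expansion about $\theta_k$ gives
$$\begin{aligned}
\varphi(\hat\theta_{k'})-H_v\varphi(\hat\theta_k)={}&\varphi'(\theta_k)(\sinh\alpha'-\sinh\alpha)+\varphi''(\theta_k)(\cosh\alpha'-1-v)\\
&+O\bigl(\kappa\varphi(i)\,(\Delta+\eta^{0.1}(\cosh\alpha'-1))\bigr).
\end{aligned}$$
Multiply by $T_i(\theta_k)$ and take expectations. The three terms are bounded by (7.7), with $\psi$ equal to $T_i\varphi'/(\kappa\varphi(i))$, $T_i\varphi''/(\kappa\varphi(i))$ and $T_i$, respectively.

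On $\mathcal G\setminus\mathcal R$, the integrand in (7.1) is $O(\kappa\varphi(i))$ and vanishes outside $\mathcal E$, so (7.3) applies. The complement of $\mathcal G$ contributes a negligible amount, because $\varphi\le1$. This proves (7.1).

## 8. The Distribution and the Moments

We now iterate (7.1) to obtain (1.1) and (1.2). Starting from $k_0$, put $k_{j+1}=k_j'$, and stop at the first term $k_*\le2b^{0.9}$. Then $k_*\ge b^{0.9}$. Write $\theta_*$ for $\theta_{k_*}$, and $v_j,\Delta_j$ for the values of $v,\Delta$ at step $j$. By (3.1) and (3.2),
$$v_*:=\sum_jv_j=\tfrac34\log(K/k_*)+O(1),\qquad\sum_j\Delta_j=O(b^{0.7}).\tag{8.1}$$
For the second estimate, note that step $j$ has length at least $\eta_{k_j}^{-0.4}$, so
$$\sum_j\eta_{k_j}^{0.98}=O\Bigl(\sum_{k\ge k_*}\eta_k^{1.38}\Bigr)=O\Bigl(b^{0.69}\sum_{k\ge2}k^{-1.035}\log^3k\Bigr).$$
Also, the $v_j$ for which $k_j$ lies between consecutive powers of $2$ have sum $O(1)$, so $\sum_j\eta_{k_j}^{0.1}v_j=O(1)$.

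We use the test functions
$$\varphi(\theta)=\frac1{1+e^{-\kappa(\theta-\mu-\beta)}},\qquad\frac1{\sqrt{\log K}}\le\kappa\le C_0,\quad-\frac{C_0}\kappa\le\beta\le b,$$
where $C_0$ is fixed. Put
$$f=\mathrm{Ex}[H_{v_*}\varphi(\theta_{k_0})],\qquad D=e^{C\kappa b^{0.9}}.$$
We claim that, for a suitable constant $C$,
$$\max\bigl(\mathrm{Ex}[\varphi(\theta_*)],\ \mathrm{Ex}[\varphi(\log L)]\bigr)\le Df+o(De^{-\kappa\beta}),\tag{8.2}$$
$$\mathrm{Ex}[\varphi(\log L)]\ge(1-o(1))f/D-o(De^{-\kappa\beta})-\Pr[\theta_*>\mu+b].\tag{8.3}$$

*The iteration.* Let $\varphi_j=H_{v_j+v_{j+1}+\cdots}\,\varphi$ and $f_j=\mathrm{Ex}[\varphi_j(\hat\theta_{k_j})]$. The functions $\varphi_j$ inherit from $\varphi$ the derivative bounds required in Section 7. They also satisfy
$$\varphi_j(\theta)\le K^{O(1)}e^{\kappa(\theta-\mu-\beta)},\qquad1-\varphi_j(\theta)\le K^{O(1)}e^{-\kappa(\theta-\mu-\beta)}.\tag{8.4}$$

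Apply (7.1) to $\varphi_{j+1}$, and sum over the admissible integers $i_-\le i\le i_+$. There are $O(b^4)$ of these, and $\sum_i\varphi_{j+1}(i)P_i=O(f_j)$.

The weights $T_i(\theta_{k_j})$ add up to $1$ unless $\theta_{k_j}<i_-$ or $\theta_{k_j}>i_+$. In those cases, (5.3) shows that $\theta_{k_{j+1}}<i_-+1$ or $\theta_{k_{j+1}}>i_+-1$, respectively, outside an event of negligible probability. By (8.4), their contribution is at most $K^{O(1)}e^{-\kappa(\beta+B)}+\mathrm{neg}$. Since $\kappa B\ge\log^{3/2}K$, we obtain
$$f_{j+1}=\bigl(1+O(\kappa\Delta_j)\bigr)f_j+O\bigl(e^{-\kappa\beta}k_j^{-2}\bigr).$$
Replacing $\hat\theta$ by $\theta$ costs only a factor $e^{O(\kappa)}$. So (8.1) yields
$$f/D-o(De^{-\kappa\beta})\le\mathrm{Ex}[\varphi(\theta_*)]\le Df+o(De^{-\kappa\beta}).\tag{8.5}$$

It remains to pass from $\theta_*$ to $L$. Outside an event of negligible probability, (5.4) applies at scale $k_*$ for every admissible $i$. It gives $\log L\le\max(\theta_*,i_-)+k_*+2$ whenever $\theta_*\le i_+$. Both $\varphi(i_-)$ and $1-\varphi(i_+)$ are $o(e^{-\kappa\beta})$, so
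$$\mathrm{Ex}[\varphi(\log L)]\le e^{\kappa(k_*+2)}\bigl(\mathrm{Ex}[\varphi(\theta_*)]+o(e^{-\kappa\beta})\bigr).$$
In the other direction, split according to the integer $i$ nearest to $\theta_*$, and use (7.2) for each admissible $i$. This gives
$$\mathrm{Ex}[\varphi(\log L)]\ge e^{-\kappa(2\log k_*+1)}\Bigl(\bigl(1-O(1/k_*)\bigr)\mathrm{Ex}[\varphi(\theta_*)]-\Pr[\theta_*>i_+]-o(e^{-\kappa\beta})\Bigr).$$
Together with (8.5), and after an increase of $C$, these inequalities prove (8.2) and (8.3).

*The limit law.* Fix a real $y$ and a constant $A\ge1+2|y|$. Take
$$\kappa=A/\sqrt{\log K},\qquad b=A\sqrt{\log K},\qquad\beta=y\sqrt{\tfrac32\log K}.$$
Then $D\to1$ and $2v_*\sim\frac32\log K$. Since $\delta$ in (6.1) is arbitrary, $(\theta_{k_0}-\mu)/\sqrt{\log K}\to0$ in probability. Hence
$$f\to\mathrm{Ex}\Bigl[\bigl(1+e^{-A\sqrt{3/2}\,(\mathcal N-y)}\bigr)^{-1}\Bigr].$$
Using (8.2) with $\beta=b$ instead, we find that
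$$\limsup_{\varepsilon\to0}\Pr[\theta_*>\mu+b]\le2\,\mathrm{Ex}\Bigl[\bigl(1+e^{-A(\sqrt{3/2}\,\mathcal N-A)}\bigr)^{-1}\Bigr],$$
and the right side tends to $0$ as $A\to\infty$.

As a function of the left side of (1.1), $\varphi(\log L)$ tends as $A\to\infty$ to the indicator of $(y,\infty)$, uniformly outside each neighborhood of $y$. Letting first $\varepsilon\to0$ and then $A\to\infty$ in (8.2) and (8.3), for every $y$, proves (1.1).

*The upper bound for the moments.* Fix $\kappa>0$ and $0<\delta<\frac14$, and take $\beta=b$. By (6.1),
$$f\le e^{-\kappa(1-3\delta)b+\kappa^2v_*}+O(e^{-\kappa b}).$$
Since $D=e^{o(b)}$, it follows from (8.1) and (8.2) that, uniformly for $\sqrt{\log K}\le b\le K/4$,
$$\Pr[\log L>\mu+b]+\Pr[\theta_*>\mu+b]=O\bigl(K^{3\kappa^2/4}e^{-\kappa(1-4\delta)b}\bigr).\tag{8.6}$$
Now write
$$e^{-m\mu}\,\mathrm{Ex}[L^m]=\int_{-\infty}^\infty me^{mb}\Pr[\log L>\mu+b]\,db,$$
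and choose $\kappa$ so that $\kappa(1-4\delta)>m$. We divide the integral into four ranges.

- The range $b\le\sqrt{\log K}$ contributes at most $e^{m\sqrt{\log K}}=K^{o(1)}$.
- The range $\sqrt{\log K}\le b\le K/4$ contributes $O(K^{3\kappa^2/4})$, by (8.6).
- The range $K/4\le b\le2K$ contributes at most $e^{2mK}\Pr[\log L>\mu+K/4]$. This is $O(1)$, by (8.6) with a larger fixed value of $\kappa$.
- The range $b\ge2K$ contributes $O(1)$, by (4.3).

Since $\kappa$ may be taken arbitrarily close to $m$, we have $\mathrm{Ex}[L^m]\le e^{m\mu}K^{3m^2/4+o(1)}$.

*The lower bound for the moments.* Take $\beta=b=A\log K$, so that $v_*\sim\frac34\log K$. By (8.6) with $\kappa=2(m+1)$ and $\delta=\frac18$, we can fix $A$ so large that
$$\Pr[\theta_*>\mu+b]=O(e^{-mb})\qquad\text{and}\qquad b\ge2mv_*.$$
Now take $\kappa=m$. For $\theta\le\mu+b$ we have $\varphi(\theta)\ge\frac12e^{m(\theta-\mu-b)}$. So by (6.1), for any fixed small $\delta>0$,
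$$f\ge\tfrac14e^{-m(1+\delta)b}\,\mathrm{Ex}\bigl[e^{m\sqrt{2v_*}\,\mathcal N};\ \sqrt{2v_*}\,\mathcal N\le b\bigr]\ge\tfrac18e^{-m(1+\delta)b+m^2v_*}.$$
Since $\delta$ is arbitrary, $f\ge e^{-mb}K^{3m^2/4-o(1)}$. As $D=K^{o(1)}$, the first term of (8.3) dominates the other two. Finally $L^m\ge e^{m(\mu+b)}\varphi(\log L)$, so
$$\mathrm{Ex}[L^m]\ge e^{m\mu}K^{3m^2/4-o(1)}.$$
Because $e^{m\mu}=\varepsilon^{-m}K^{3m/4}$, the upper and lower bounds together give (1.2). ∎

## 9. Conclusion

Distributing the entry points replaces the uniform law for the search length by a log-normal law. Its parameters are determined by two conservation laws and by the order of growth in the up-right matching theorem, without any knowledge of the constant in that theorem.

We have not determined whether the factor $K^{o(1)}$ in (1.2) tends to a constant. Our argument stops at a scale $k_*$ that grows with $K$, and a sharper result would require an analysis of the remaining scales. We have also used exponential service times throughout. With a single entry point, the law of the search length depends on the service times only through their mean, and it would be interesting to know whether (1.1) and (1.2) share this insensitivity.
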